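# Community Recovery below the Kesten–Stigum Bound in Sparse Block Models with Four Unequal or at Least Five Communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recovery problem for a sparse block model asks whether the communities can be estimated from the graph better than by guessing. We study the block model built on the F81 channel of DNA evolution, which has arbitrary community proportions and equal expected degrees. In the assortative case we prove that, for every average degree $d>1$, recovery is possible strictly below the Kesten–Stigum bound whenever there are at least five communities, or four communities that are not all of the same size. The estimator takes exponential time. For equal sizes, this proves the information-theoretic part of a conjecture of Decelle, Krzakala, Moore and Zdeborová. Combined with known impossibility results, it shows that four equal communities are the only exception among these assortative models with at least four communities. The result follows from a third-moment criterion that applies to any block model with positive edge intensities and equal expected degrees. The main tool is an interpolation bound that requires no convexity.

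**Keywords:** Kesten–Stigum bound · Stochastic block model · F81 model · Distributional recursion · Interpolation

## 1 Introduction

### 1.1 Block models and the recovery problem

Fix a probability vector $\pi$ with positive entries on $\mathcal C=\{1,\dots,q\}$. Call a $q\times q$ matrix $W$ *admissible* if it is symmetric, has positive entries, and satisfies $\sum_jW_{ij}\pi_j=1$ for every $i$. In the block model $\mathcal G(n,d,W)$, the vertices $1,\dots,n$ receive independent labels $\sigma_v\sim\pi$. Given the labels, each pair $\{u,v\}$ is joined independently with probability $dW_{\sigma_u\sigma_v}/n$. All communities have asymptotic expected degree $d$, so degrees alone do not reveal them.

Near a typical vertex, the model looks like the broadcast process on a Poisson($d$) Galton–Watson tree with channel $M_{ij}=W_{ij}\pi_j$. Let $\lambda_*<1$ be the largest modulus of a nontrivial eigenvalue of $M$. The Kesten–Stigum bound is the surface $d\lambda_*^2=1$.

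For a labelling $\zeta\in\mathcal C^n$, put
$$O_{ij}=\frac1n\#\{v:\sigma_v=i,\ \zeta_v=j\},\qquad \Delta_{ij}(\sigma,\zeta)=O_{ij}-\pi_i\sum_{l}O_{lj}.$$

**Definition 1.1.** *Weak recovery* is possible if there are $\delta>0$ and an estimator $\hat\sigma$, based on the graph, such that $\max_{i,j}|\Delta_{ij}(\sigma,\hat\sigma)|\ge\delta$ with probability tending to $1$. *Detection* is possible if some test distinguishes $\mathcal G(n,d,W)$ from the Erdős–Rényi graph of edge probability $d/n$, with both error probabilities tending to $0$. Estimators and tests know the parameters, may be randomized, and have no limit on running time.

### 1.2 Existing results

When $d\lambda_*^2>1$, weak recovery is possible in polynomial time (Abbe and Sandon 2018). The question is what happens below this bound. For the symmetric model with $q$ equal communities, Decelle et al. (2011) conjectured that the bound is sharp in the assortative case when $q\le4$. For $q\ge5$ they conjectured that recovery remains possible somewhat below it, though not efficiently.

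The sharp side is now well understood. The case $q=2$ is due to Mossel, Neeman and Sly (2015). Mossel, Sly and Sohn (2022) treated $q=3,4$ at large degree and showed that non-reconstruction on the tree rules out recovery on the graph. The preprints OpenAI (2026a,b) remove the degree restriction for $q=3$ and for assortative $q=4$.

On the other side, reconstruction *on the tree* is possible below the bound for $q\ge5$ (Sly 2011; Mossel, Sly and Sohn 2022). Liu and Ning (2018) proved the same on regular trees for the four-state F81 channel with frequencies
$$\pi=\Big(\frac\theta2,\frac\theta2,\frac{1-\theta}2,\frac{1-\theta}2\Big),\tag{1.1}$$
provided $\theta(1-\theta)<1/6$. Such results do not give recovery on the graph. The tree problem supplies the labels on a distant boundary, whereas the graph supplies no labels at all.

For the graph itself, the available results cover only part of the parameter space.

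- First-moment bounds cross the Kesten–Stigum bound in certain regimes. Banks et al. (2016) do so for assortative $q\ge11$ and disassortative $q\ge5$, and Abbe and Sandon (2018) for disassortative $q=4$ at small degree.
- Coja-Oghlan et al. (2018) determine the threshold by a variational formula. Their convexity hypothesis holds for the symmetric disassortative model and fails for the assortative one.
- When the degree diverges, the problem reduces to low-rank matrix estimation (Lelarge and Miolane 2019).
- For two communities without convexity, Dominguez and Mourrat (2024) bound the mutual information from one side by a Hamilton–Jacobi equation.

Ricci-Tersenghi, Semerjian and Zdeborová (2019) used non-rigorous expansions of the cavity equations to predict when a gap opens. To our knowledge, the prediction had not been proved at all degrees even for five equal assortative communities.

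### 1.3 Motivation and the Main Theorem

The F81 channel (Felsenstein 1981) keeps a symbol with probability $\lambda$ and otherwise redraws it from $\pi$. Its block model has
$$W^\lambda_{ij}=1-\lambda+\lambda\,\frac{\mathbf 1\{i=j\}}{\pi_i}.$$
This matrix is admissible when $-\pi_{\min}/(1-\pi_{\min})<\lambda<1$, and $\lambda_*=|\lambda|$. The model is assortative when $\lambda>0$, and for uniform $\pi$ it is the symmetric block model.

The theorem of Liu and Ning shows that a strong imbalance among four states beats the Kesten–Stigum bound on the tree. We show that any imbalance beats it on the graph.

**Main Theorem.** *Suppose that*
$$\sum_{i=1}^q\frac1{\pi_i}>5q-4,\tag{1.2}$$
*or that some set of labels has total mass $\theta$ with $0<\theta(1-\theta)<1/6$. Condition (1.2) holds for every $\pi$ when $q\ge5$, and for every non-uniform $\pi$ when $q=4$.*

*Then for every $d>1$ there is $\lambda_0\in(0,d^{-1/2})$ such that weak recovery and detection are possible in $\mathcal G(n,d,W^\lambda)$ whenever $\lambda_0<\lambda\le d^{-1/2}$. If $d^{-1/2}<\pi_{\min}/(1-\pi_{\min})$, the same holds for $-d^{-1/2}\le\lambda<-\lambda_0$.*

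In particular, the family (1.1) is covered for every $\theta\ne1/2$. Together with the impossibility results above, which include the computer-assisted theorem of OpenAI (2026b), this gives a classification.

**Corollary 1.2.** *Let $q\ge4$ and $d>1$. Weak recovery is possible in $\mathcal G(n,d,W^\lambda)$ for some $\lambda\in(0,d^{-1/2})$ if and only if $q\ge5$ or $\pi$ is not uniform.*

The Main Theorem is a special case of the following criterion. Throughout, $\tau,\tau',\tau_1,\tau_2,\dots$ are independent samples from $\pi$.

**Theorem 1.3.** *Let $W_0$ be admissible with $\lambda_*>0$, and put $d_0=\lambda_*^{-2}$. Suppose that its channel has eigenfunctions $\phi_1,\dots,\phi_\ell$, orthonormal in $L^2(\pi)$ and with eigenvalues in $\{\lambda_*,-\lambda_*\}$, such that*
$$\mathbf E\Big(\sum_{a\le \ell}c_a\phi_a(\tau)\phi_a(\tau')\Big)^3>2\sum_{a\le \ell}c_a^3\tag{1.3}$$
*for some $c_1,\dots,c_\ell>0$. Then weak recovery and detection are possible in $\mathcal G(n,d,W)$ for all $(d,W)$ in a neighborhood of $(d_0,W_0)$ with $W$ admissible.*

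The eigenvalues of $W_0$ may have any signs, and the nearby matrices $W$ need not satisfy (1.3). We do not locate the recovery threshold, and we make no claim about computational hardness.

### 1.4 Proof sketch

It is enough to show that the relative entropy of the block model with respect to the Erdős–Rényi graph is of order $n$. This quantity is stable under small changes of the parameters. So it suffices to bound it from below slightly *above* the Kesten–Stigum bound, uniformly in the distance to the bound.

Give every vertex a very small amount of side information, and run belief propagation on the tree for $k$ steps. The covariance matrix of the posterior follows an approximate gradient system whose potential is the cubic form in (1.3). It therefore grows to a fixed size, however weak the side information is. At that moment the Bethe functional exceeds a fixed positive constant. This step uses moment recursions in the manner of Sly (2011) and Liu and Ning (2018). The cubic form corresponds to the second-order term of Ricci-Tersenghi et al. (2019).

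To transfer this bound to the graph, we gradually replace edges by independent observations from the tree. This is the interpolation of Franz and Leone (2003) and Montanari (2005), as used by Coja-Oghlan et al. (2018). Its remainder has no evident sign in an assortative model. The new point is that, for our choice of observations, the interpolated data can *reproduce* those observations at every stage. The remainder is then asymptotically a conditional mutual information, and so is nonnegative. A related sign property for ordered channels appears in coding theory (Kumar et al. 2014).

### 1.5 Organization of the paper

Section 2 fixes notation and reduces recovery to an entropy bound. Section 3 sets up the tree recursion and expands its moments. Section 4 proves the interpolation bound. Section 5 follows the recursion near the Kesten–Stigum bound. Section 6 proves the results stated above.

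## 2 Preparation

### 2.1 Notations

For an admissible $W$, choose an orthonormal basis $\phi_1,\dots,\phi_{q-1}$ of the mean-zero functions in $L^2(\pi)$, consisting of eigenfunctions of $M$. Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_{q-1})$ contain the eigenvalues, and regard $\phi(i)$ as a vector in $\mathbb R^{q-1}$. Then
$$W_{ij}=1+\phi(i)^\top\Lambda\phi(j).$$
Put $C_0=\max_i|\phi(i)|$. Matrices and tensors carry the Frobenius norm $\|\cdot\|$. Constants $C$, and those in $O(\cdot)$, may change from line to line and never depend on $n$.

For a symmetric matrix $\Gamma$, define
$$F(\Gamma)=\tfrac16\,\mathbf E\big(\phi(\tau)^\top\Gamma\phi(\tau')\big)^3-\tfrac13\operatorname{tr}\Gamma^3,$$
$$G(\Gamma)=\tfrac12\,\mathbf E\Big[\big(\phi(\tau)^\top\Gamma\phi(\tau')\big)^2\phi(\tau)\phi(\tau')^\top\Big]-\Gamma^2.$$
Thus $G=\nabla F$ and $\langle G(\Gamma),\Gamma\rangle=3F(\Gamma)$. Condition (1.3) says that $F(Q)>0$ for $Q=\operatorname{diag}(c_1,\dots,c_\ell,0,\dots,0)$.

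Let $h(x)=x\log x-x+1$. The remainder in its third-order Taylor formula at $1$ is $\frac{y^4}3\int_0^1\frac{(1-s)^3}{(1+sy)^3}\,ds$. Hence
$$\frac{y^2}2-\frac{y^3}6\le h(1+y)\le\frac{y^2}2-\frac{y^3}6+\frac{y^4}3,\qquad y\ge-1.\tag{2.1}$$

We work with the Poisson version of the model. Given $\sigma$, the edge multiplicities $N_{uv}$, $u<v$, are independent Poisson variables of mean $dW_{\sigma_u\sigma_v}/n$. In the null model they have mean $d/n$. The likelihood ratio is
$$L_n=\sum_{\zeta\in\mathcal C^n}\pi^{\otimes n}(\zeta)L_n(\zeta),\qquad L_n(\zeta)=\prod_{u<v}W_{\zeta_u\zeta_v}^{N_{uv}}\,e^{-d(W_{\zeta_u\zeta_v}-1)/n}.$$
The relative entropy is $D_n(d,W)=\mathbf E\log L_n$. The symbol $\mathbf E_0$ denotes expectation under the null model in use.

### 2.2 Preliminary analyses

The first lemma is the standard differentiation formula for Poisson observations (compare Guo, Shamai and Verdú 2008).

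**Lemma 2.1.** *Let $\sigma$ take finitely many values. Given $\sigma$, let $N=(N_e)$ be a countable family of independent Poisson variables with means $s_ew_e(\sigma)$. Assume that $\sum_e s_e<\infty$ and that all $w_e$ lie between two positive constants. Let $D(s)$ be the relative entropy of the law of $N$ with respect to $\bigotimes_e\mathrm{Poisson}(s_e)$. Along any line segment $s(t)$ of such vectors,*
$$\frac{d}{dt}D(s(t))=\sum_es_e'(t)\,\mathbf E\,h\big(\mathbf E[w_e(\sigma)\mid N]\big).$$

*Proof.* Let $L$ be the likelihood ratio and $\hat w=\mathbf E[w_e(\sigma)\mid N]$. Increasing $N_e$ by one multiplies $L$ by $\hat w$, and $\partial L/\partial s_e=-L(\hat w-1)$. Differentiating $D=\mathbf E_0[L\log L]$ in $s_e$ gives
$$\mathbf E_0\big[L\hat w\log(L\hat w)-L\log L-(1+\log L)L(\hat w-1)\big]=\mathbf E_0[L\,h(\hat w)].$$
Differentiation and summation over $e$ are justified by the bound $|\log L|\le C(1+\sum_eN_e)$. ∎

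The next inequality will replace convexity.

**Lemma 2.2.** *Let $(X_{uv})$ be a finite rectangular array of positive numbers, with row averages $X_{u\bullet}$, column averages $X_{\bullet v}$ and overall average $X_{\bullet\bullet}$. Then*
$$\operatorname*{avg}_{u,v}\big[h(X_{uv})-h(X_{u\bullet})-h(X_{\bullet v})+h(X_{\bullet\bullet})\big]\ge0.$$

*Proof.* Since $\log z\ge1-1/z$, the left side equals
$$\operatorname*{avg}_{u,v}X_{uv}\log\frac{X_{uv}X_{\bullet\bullet}}{X_{u\bullet}X_{\bullet v}}\ \ge\ \operatorname*{avg}_{u,v}\Big[X_{uv}-\frac{X_{u\bullet}X_{\bullet v}}{X_{\bullet\bullet}}\Big]=0.\qquad∎$$

Write $J(d,W)=\frac d2\mathbf E\,h(W_{\tau\tau'})$.

**Lemma 2.3.** *Let $W,W_1$ be admissible. Suppose that $dW=s\,d_1W_1+R$, where $0<s\le1$ and $0\le R_{ij}\le\delta$. Then*
$$\frac{D_n(d,W)}n\ge\frac{D_n(d_1,W_1)}n-\frac\delta2-|J(d,W)-J(d_1,W_1)|.$$

*Proof.* The chain rule for relative entropy gives $D_n(d,W)=(n-1)J(d,W)-I(\sigma;N)$. We can generate $N$ by thinning a sample $N^1$ of the model $(d_1,W_1)$ and adding a conditionally independent multigraph $N^2$ with means $R_{\sigma_u\sigma_v}/n$. Thus $I(\sigma;N)\le I(\sigma;N^1)+I(\sigma;N^2)$. Comparing $N^2$ with independent Poisson($\delta/n$) variables, and using $h\le1$ on $[0,1]$, gives $I(\sigma;N^2)\le n\delta/2$. ∎

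### 2.3 A sufficient condition for recovery

The link between extensive relative entropy and recovery is known (see Coja-Oghlan et al. 2018). We prove the form that we need.

**Lemma 2.4.** *If $\liminf_nD_n(d,W)/n\ge c>0$, then weak recovery and detection are possible in $\mathcal G(n,d,W)$.*

*Proof.* Consider first the Poisson version. Adding an edge changes $\log L_n$ by $O(1)$. The Poincaré inequality for Poisson variables therefore gives $\operatorname{Var}(\log L_n\mid\sigma)=O(n)$. Changing one label changes the edge means by $O(1)$ in total, so it changes $\mathbf E[\log L_n\mid\sigma]$ by $O(1)$. By the Efron–Stein inequality, $\operatorname{Var}(\log L_n)=O(n)$.

Hence $L_n\ge e^{cn/2}$ with probability tending to $1$. Under the null model this event has probability at most $e^{-cn/2}$. This proves detection.

For a fixed labelling $\zeta$,
$$\begin{aligned}
\log\mathbf E[L_n(\zeta)\mid\sigma]&=\frac dn\sum_{u<v}(W_{\sigma_u\sigma_v}-1)(W_{\zeta_u\zeta_v}-1)\\
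&=\frac{dn}2\sum_{i,j,i',j'}O_{ij}O_{i'j'}(W_{ii'}-1)(W_{jj'}-1)+O(1).
\end{aligned}$$
Since $\sum_i\pi_i(W_{ii'}-1)=0$, the overlaps in the last sum can be replaced by $\Delta_{ij}$ and $\Delta_{i'j'}$.

Call $\zeta$ *bad* if $\max|\Delta_{ij}(\sigma,\zeta)|<\delta$. For small enough $\delta$, the bad labellings contribute at most $Ce^{cn/4}$ to $L_n$ in expectation. They therefore contribute at most $e^{cn/3}$ with probability tending to $1$. It follows that a sample $\hat\sigma$ from the posterior $\pi^{\otimes n}(\zeta)L_n(\zeta)/L_n$ is bad with probability tending to $0$.

Finally, given the labels, the probability of a simple graph with edge set $E$ in $\mathcal G(n,d,W)$ is at most $e^{C|E|/n}$ times its probability in the Poisson version. Also $|E|\le Cn$ with probability tending to $1$. The same statements hold for the null models. So all error probabilities above also vanish in the original models. ∎

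## 3 Recursive formulas

### 3.1 Distributional recursion

A *mark measure* is a finite discrete measure $\Pi$ on $\mathbb R^{q-1}$ such that $\int\xi\,d\Pi=0$ and such that the numbers $1+\xi^\top\phi(i)$ lie between two positive constants on its support. A vertex of label $i$ is observed through $\Pi$ if it receives a Poisson process of marks with intensity $(1+\xi^\top\phi(i))\Pi(d\xi)$. In the null model the intensity is $\Pi$.

Put
$$L(i)=\prod_{\text{marks }\xi}\big(1+\xi^\top\phi(i)\big),\qquad Z=\sum_i\pi_iL(i),\qquad P=\sum_i\pi_i\phi(i)L(i).$$
When the label has law $\pi$, the marks have density $Z$ with respect to the null model. The posterior mean of $\phi$ is $m=P/Z$, and $|m|\le C_0$. The relative entropy of the marks is
$$V(\Pi)=\mathbf E_0h(Z).$$

Fix a diagonal matrix $Q$ with nonnegative entries. Let $\kappa$ put mass $2C_0^2Q_{aa}$ at each of the two points $\pm e_a/(2C_0)$, for every $a$. Its first and third moments vanish, and $\int\xi\xi^\top d\kappa=Q$. For $\eta>0$, the marks obtained through $\eta\kappa$ will be called *seeds*.

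Run the broadcast process on a Poisson($d$) Galton–Watson tree, with root label $\sigma_o\sim\pi$, and give seeds to every vertex. Let $A_k$ be the isomorphism class of the first $k$ generations, together with the seeds at depths less than $k$. The labels are not part of $A_k$. Define
$$m_k=\mathbf E[\phi(\sigma_o)\mid A_k].$$
Since $A_k$ is a function of $A_{k+1}$, the sequence $(m_k)$ is a martingale, with $m_0=0$.

For a possible value $\alpha$ of $A_k$, write $p(\alpha)$ for its probability and $m(\alpha)$ for the corresponding value of $m_k$. Given $\sigma_o=i$, the numbers of children whose own depth-$k$ observation equals $\alpha$ are independent Poisson variables with means
$$d\sum_jM_{ij}\,\mathbf P(A_k=\alpha\mid\sigma_o=j)=d\,p(\alpha)\big(1+\phi(i)^\top\Lambda m(\alpha)\big).\tag{3.1}$$
Consequently $m_{k+1}$ has the law of the posterior mean for the mark measure
$$\Pi_k=d\cdot\operatorname{Law}(\Lambda m_k)+\eta\kappa.\tag{3.2}$$
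The Bethe functional at step $k$ is
$$B_k=V(\Pi_k)-\frac d2\,\mathbf E\,h\big(1+m_k^\top\Lambda m_k'\big),\tag{3.3}$$
where $m_k'$ is an independent copy of $m_k$.

### 3.2 Main expansions

**Lemma 3.1.** *For a mark measure $\Pi$, put*
$$\Gamma=\int\xi\xi^\top d\Pi,\qquad\Theta=\int\xi^{\otimes3}d\Pi,\qquad U=\int|\xi|^4d\Pi.$$
*Suppose that $\operatorname{tr}\Gamma\le\rho^2$ and $U\le\rho^4$ for some $\rho\le1$. Then, with constants depending only on $\pi$,*

(a) $\mathbf E\,mm^\top=\Gamma+G(\Gamma)+O(\rho^5)$;

(b) $\mathbf E\,m^{\otimes3}=\Theta+O(\rho^4)$;

(c) $\mathbf E|m|^4\le U+3(\operatorname{tr}\Gamma)^2+O(\rho^5)$;

(d) $V(\Pi)\ge\frac14\|\Gamma\|^2+\frac12F(\Gamma)-O(\|\Theta\|^2+\rho^8)$.

*Proof.* Let $r\le4$ and fix labels $\tau_1,\dots,\tau_r$. For $B\subset\{1,\dots,r\}$ with $|B|\ge2$, put
$$S_B=\int\prod_{s\in B}\xi^\top\phi(\tau_s)\,d\Pi.$$
Cauchy–Schwarz gives $\int|\xi|^3d\Pi\le\rho^3$, so $|S_B|\le(C_0\rho)^{|B|}$.

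The exponential formula for Poisson processes gives $\mathbf E_0\prod_sL(\tau_s)=\exp(\sum_BS_B)$. By inclusion–exclusion,
$$\mathbf E_0\prod_{s=1}^r\big(L(\tau_s)-1\big)=\sum_{(n_B)}\prod_B\frac{S_B^{n_B}}{n_B!}.\tag{3.4}$$
Here the sum is over multisets of sets $B$ that cover $\{1,\dots,r\}$, and $n_B$ is the multiplicity of $B$. Give a term the degree $\sum_B n_B|B|$. The terms of degree at least $j$ have absolute sum $O(\rho^j)$, for each fixed $j$.

Put $y=Z-1$. Then $y$ is the $\pi$-average of $L-1$, and $P$ is the $\pi$-average of $\phi\,(L-1)$. Joint moments of $y$ and $P$ are therefore obtained by averaging (3.4) over the $\tau_s$, with a factor $\phi(\tau_s)$ for each copy of $P$.

Each $S_B$ has mean zero in each of its variables. So in any term that survives the averaging, an index belonging to a copy of $y$ is covered at least twice. Keeping the terms of lowest degree, we obtain
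$$\begin{aligned}
\mathbf E_0PP^\top&=\Gamma+G(\Gamma)+\Gamma^2+O(\rho^6),\\
\mathbf E_0[PP^\top y]&=\Gamma^2+O(\rho^5),\\
\mathbf E_0P^{\otimes3}&=\Theta+O(\rho^4),\\
\mathbf E_0|P|^4&=U+(\operatorname{tr}\Gamma)^2+2\|\Gamma\|^2+O(\rho^5),\\
\mathbf E_0y^2&=\tfrac12\|\Gamma\|^2+\tfrac16\mathbf E\big(\phi(\tau)^\top\Gamma\phi(\tau')\big)^3+O(\rho^8),\\
\mathbf E_0y^3&=\operatorname{tr}\Gamma^3+O(\|\Theta\|^2+\rho^8),\\
\mathbf E_0y^4&=O(\rho^8).
\end{aligned}$$
The first and fifth lines come from the powers of $S_{12}$. The leading term in the second is $S_{13}S_{23}$, and in the third it is $S_{123}$. The fourth comes from $S_{1234}$ and the three pairings.

In the sixth line, the surviving terms of degree six are $S_{12}S_{13}S_{23}$ and $S_{123}^2/2$. Each term of degree seven contains $S_{123}$ and two pairs, so it is $O(\|\Theta\|\rho^4)$. In the last line, every surviving term has degree at least eight.

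Part (d) now follows from the lower bound in (2.1).

For the other parts, use $\mathbf E\,g(m)=\mathbf E_0[Zg(P/Z)]$ and $|P|\le C_0Z$. We have
$$Zmm^\top=PP^\top(1-y)+PP^\top y^2/Z.$$
Considering $Z\ge1/2$ and $Z<1/2$ separately gives
$$\begin{aligned}
|P|^2y^2/Z&\le C(|P|^2y^2+y^4),\\
\|Zm^{\otimes3}-P^{\otimes3}\|&\le C(|P|^3|y|+y^4),\\
Z|m|^4-|P|^4&\le C(|P|^3|y|+y^4).
\end{aligned}$$
For the last bound, note that the left side is nonpositive when $Z\ge1$, and that $|P|\le C_0$ otherwise. By Hölder's inequality, the right sides have null expectations $O(\rho^6)$, $O(\rho^5)$ and $O(\rho^5)$. Since $\|\Gamma\|\le\operatorname{tr}\Gamma$, this proves (a)–(c). ∎

## 4 Interpolation between the tree and the graph

The following bound holds for every admissible $W$, whatever the signs of its eigenvalues.

**Proposition 4.1.** *For all $d,\eta>0$ and $k\ge0$,*
$$\liminf_{n\to\infty}\frac{D_n(d,W)}n\ge B_k-C\eta,$$
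*where $C$ depends only on $\pi$ and $Q$.*

*Proof.* For $t\in[0,1]$, let the data $\mathcal D_t$ consist of three parts, conditionally independent given $\sigma$:

- edges, with means $t\,dW_{\sigma_u\sigma_v}/n$;
- seeds at every vertex;
- for each vertex $v$ and each value $\alpha$ of $A_k$, a Poisson number of *stubs* of type $\alpha$ at $v$, with mean $(1-t)\,d\,p(\alpha)\big(1+\phi(\sigma_v)^\top\Lambda m(\alpha)\big)$.

Let $D(t)$ be the relative entropy of $\mathcal D_t$ with respect to the null model in which all label-dependent factors are replaced by $1$. At $t=0$ the vertices are independent, so $D(0)=nV(\Pi_k)$. At $t=1$ we have the multigraph together with seeds. Removing the seeds by Lemma 2.1 gives
$$D(1)\le D_n(d,W)+C\eta n.\tag{4.1}$$

Put
$$X_{uv}=\mathbf E[W_{\sigma_u\sigma_v}\mid\mathcal D_t],\qquad \hat m_u=\mathbf E[\phi(\sigma_u)\mid\mathcal D_t].$$
The definition of $X_{uv}$ includes $u=v$. Lemma 2.1 yields
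$$\frac{D'(t)}n=\frac d2\,\mathbf E\Big[\frac1{n^2}\sum_{u,v}h(X_{uv})-\frac2n\sum_u\sum_\alpha p(\alpha)\,h\big(1+\hat m_u^\top\Lambda m(\alpha)\big)\Big]+O(1/n).\tag{4.2}$$
All arguments of $h$ here lie between the smallest and largest entries of $W$. On that interval $h$ is bounded and Lipschitz.

*Reproducing the tree observation.* Fix $t$. For a vertex $v$, take its ball of radius $k$ in the multigraph. Suppose this ball is a tree. Replace each stub by a new child carrying the seeded tree specified by the type of the stub. Cut the result at depth $k$, keep the seeds at depths less than $k$, and call its isomorphism class $T(v)$. If the ball is not a tree, let $T(v)$ be any fixed possible value of $A_k$. The types $T(v)$ are functions of $\mathcal D_t$.

By the standard breadth-first exploration, the labelled balls around two fixed vertices converge in law to two independent broadcast processes on Poisson($td$) trees. By (3.1), the stubs at a vertex have the law of Poisson($(1-t)d$) further children, each observed through its own $A_k$. The two kinds of children superpose to Poisson($d$) children.

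Hence $(\sigma_v,T(v))$ converges in law to $(\sigma_o,A_k)$, and these pairs are asymptotically independent for two distinct vertices. Define
$$\mathcal V_\alpha=\{v:T(v)=\alpha\},\qquad\hat p(\alpha)=\frac{|\mathcal V_\alpha|}n,\qquad\bar\phi_\alpha=\operatorname*{avg}_{v\in\mathcal V_\alpha}\phi(\sigma_v).$$
Chebyshev's inequality gives $\hat p(\alpha)\to p(\alpha)$ and $\bar\phi_\alpha\to m(\alpha)$ in probability, for each $\alpha$. Restricting to a finite set of types of nearly full mass, we conclude that
$$\mathbf E\sum_\alpha|\hat p(\alpha)-p(\alpha)|\to0,\qquad\mathbf E\sum_\alpha\hat p(\alpha)\,|\bar\phi_\alpha-m(\alpha)|\to0.\tag{4.3}$$
Empty classes are omitted from sums weighted by $\hat p$.

*The sign of the remainder.* Let $X_{u,\alpha}$ be the average of $X_{uv}$ over $v\in\mathcal V_\alpha$. Let $X_{\alpha,\beta}$ be the average of $X$ over $\mathcal V_\alpha\times\mathcal V_\beta$. Apply Lemma 2.2 to each such block and sum with weights $\hat p(\alpha)\hat p(\beta)$. Since $X$ is symmetric,
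$$\frac1{n^2}\sum_{u,v}h(X_{uv})-\frac2n\sum_u\sum_\alpha\hat p(\alpha)h(X_{u,\alpha})\ge-\sum_{\alpha,\beta}\hat p(\alpha)\hat p(\beta)h(X_{\alpha,\beta}).\tag{4.4}$$

The classes are determined by the data, so
$$X_{u,\alpha}=1+\mathbf E[\phi(\sigma_u)^\top\Lambda\bar\phi_\alpha\mid\mathcal D_t],\qquad X_{\alpha,\beta}=1+\mathbf E[\bar\phi_\alpha^\top\Lambda\bar\phi_\beta\mid\mathcal D_t].$$
Put $\delta_\alpha=\mathbf E\big[|\bar\phi_\alpha-m(\alpha)|\mid\mathcal D_t\big]$. Then
$$|X_{u,\alpha}-1-\hat m_u^\top\Lambda m(\alpha)|\le C\delta_\alpha,\qquad|X_{\alpha,\beta}-1-m(\alpha)^\top\Lambda m(\beta)|\le C(\delta_\alpha+\delta_\beta).$$
By (4.3), we may make these replacements in (4.4), and then replace $\hat p$ by $p$, with expected error $o(1)$. Comparison with (4.2) gives
$$\liminf_{n\to\infty}\frac{D'(t)}n\ge-\frac d2\,\mathbf E\,h\big(1+m_k^\top\Lambda m_k'\big).$$

The functions $D'(t)/n$ are uniformly bounded. Integrating over $t$ and using Fatou's lemma, we get $\liminf_n D(1)/n\ge B_k$. Together with (4.1), this proves the proposition. ∎

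## 5 Concentration analysis

In this section $W=W_0$ satisfies the hypotheses of Theorem 1.3. Choose the eigenbasis to contain $\phi_1,\dots,\phi_\ell$, and rescale the $c_a$ so that $Q=\operatorname{diag}(c_1,\dots,c_\ell,0,\dots,0)$ has norm $1$. Put
$$f=F(Q)>0,\qquad d=(1+\varepsilon)\lambda_*^{-2},\qquad 0<\varepsilon\le\varepsilon_0.$$
From now on, constants depend only on $\pi$, $W_0$ and $Q$. In particular they do not depend on $\varepsilon$, $\eta$ or $k$.

Call a pair $(a,b)$ *critical* if $\lambda_a\lambda_b=\lambda_*^2$. Let $\mathcal P$ be the orthogonal projection that sets all noncritical entries of a symmetric matrix to zero. It retains the diagonal blocks belonging to $\lambda_*$ and $-\lambda_*$. So it preserves positive semidefiniteness, and $\mathcal PQ=Q$.

Choose $\varepsilon_0$ so small that $\gamma=(1+\varepsilon_0)\lambda_*<1$ and that $1-d\lambda_a\lambda_b$ is bounded below by a positive constant on noncritical pairs. Write
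$$\Sigma_k=\mathbf E\,m_km_k^\top,\qquad x_k=\operatorname{tr}\Sigma_k,\qquad r_k=x_k^2+\eta.$$
By the martingale property, $\Sigma_{k+1}-\Sigma_k$ is positive semidefinite. In particular $x_k$ and $r_k$ are nondecreasing. By (3.2), the moments of $\Pi_k$ satisfy
$$\Gamma_k=d\Lambda\Sigma_k\Lambda+\eta Q,\qquad\|\Theta_k\|\le\gamma\|\mathbf E\,m_k^{\otimes3}\|,\qquad U_k\le\gamma\,\mathbf E|m_k|^4+C\eta.\tag{5.1}$$

We first show that the higher moments are small, and that the covariance concentrates on the critical pairs.

**Lemma 5.1.** *There is $x_*>0$ such that the following hold whenever $\eta\le x_*^2$ and $x_k\le x_*$.*

(a) *$\mathbf E|m_k|^4+\|\mathbf E\,m_k^{\otimes3}\|\le Cr_k$, and Lemma 3.1 applies to $\Pi_k$ with $\rho^4=Cr_k$.*

(b) *$\Sigma_{k+1}=\Gamma_k+G(\Gamma_k)+O(r_k^{5/4})$.*

(c) *$x_{k+1}\le(1+\varepsilon)x_k+Cr_k$ and $\|\Sigma_k-\mathcal P\Sigma_k\|\le C(\varepsilon x_k+r_k)$.*

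*Proof.* Choose $C_1$ so that $(\operatorname{tr}\Gamma_k)^2\le C_1r_k$ and $U_k\le\gamma\mathbf E|m_k|^4+C_1r_k$. Put $K=(4C_1+1)/(1-\gamma)$.

Suppose that $\mathbf E|m_k|^4\le Kr_k$, as is true for $k=0$. For small $x_*$ we can take $\rho^4=(K+C_1)r_k\le1$. Lemma 3.1(c) then gives
$$\mathbf E|m_{k+1}|^4\le(\gamma K+4C_1)r_k+C\big((K+C_1)r_k\big)^{5/4}\le Kr_k\le Kr_{k+1},$$
provided $x_*$ is small enough. This proves the fourth-moment bound by induction.

Next, Lemma 3.1(b) gives $\|\mathbf E\,m_{k+1}^{\otimes3}\|\le\gamma\|\mathbf E\,m_k^{\otimes3}\|+Cr_k$. Summing a geometric series proves the third-moment bound. Part (b) is Lemma 3.1(a).

In particular $\Sigma_{k+1}=d\Lambda\Sigma_k\Lambda+O(r_k)$. Taking traces gives the first claim in (c). The entries of a positive semidefinite matrix are bounded by its trace. So for a noncritical pair,
$$(1-d\lambda_a\lambda_b)\,|(\Sigma_k)_{ab}|\le|(\Sigma_{k+1}-\Sigma_k)_{ab}|+Cr_k\le\varepsilon x_k+Cr_k.$$
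This gives the second claim. ∎

Now put
$$Y_k=\mathcal P\Sigma_k+\frac\eta\varepsilon Q,\qquad z_k=\|Y_k\|.$$
Both summands of $Y_k$ are positive semidefinite, so $z_k\ge\max\{\|\mathcal P\Sigma_k\|,\eta/\varepsilon\}$. Decrease $\varepsilon_0$ and $x_*$ if necessary. Under the hypotheses of Lemma 5.1, part (c) of that lemma and (5.1) then give
$$x_k\le Cz_k,\qquad\|\Gamma_k-Y_k\|\le C\big(\varepsilon z_k+z_k^2+\eta/\varepsilon\big).\tag{5.2}$$

**Lemma 5.2.** *Let $\bar z>0$ be sufficiently small and let $0<\varepsilon\le\bar z$. For every sufficiently small $\eta$, depending on $\varepsilon$ and $\bar z$, there is $k$ such that*
$$x_k\le x_*,\qquad\bar z<z_k\le2\bar z,\qquad F(Y_k)\ge\tfrac12fz_k^3.$$

*Proof.* Write $\bar Y_k=Y_k/z_k$ and $f_k=F(\bar Y_k)$. Initially $x_0=0$, $z_0=\eta/\varepsilon\le\bar z$ and $f_0=f$. Suppose that
$$x_j\le x_*,\qquad z_j\le\bar z,\qquad f_j\ge f/2\qquad\text{for all }j\le k.\tag{5.3}$$
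By Lemma 5.1(c) and (5.2), $x_{k+1}\le C\bar z\le x_*$.

Apply $\mathcal P$ to Lemma 5.1(b). Since $\mathcal P\Gamma_j=(1+\varepsilon)\mathcal P\Sigma_j+\eta Q$, we get
$$Y_{j+1}=(1+\varepsilon)Y_j+\mathcal PG(\Gamma_j)+O(r_j^{5/4}),\qquad j\le k.$$
Take $\eta$ so small that $\eta/\varepsilon\le\eta^{1/4}$. Since $\eta\le z_j$, we have $r_j^{5/4}\le Cz_j(z_j^{3/2}+\eta^{1/4})$. Using (5.2) and the fact that $G$ is a homogeneous quadratic map, we obtain
$$\frac{Y_{j+1}}{(1+\varepsilon)z_j}=\bar Y_j+z_j\,\mathcal PG(\bar Y_j)+O(\omega_j),\qquad\omega_j=\varepsilon z_j+z_j^{3/2}+\eta^{1/4}.\tag{5.4}$$

*Growth of the norm.* Take the inner product of (5.4) with $\bar Y_j$. This gives
$$z_{j+1}\ge(1+\varepsilon)z_j\,(1+3f_jz_j-C\omega_j).$$
For small $\bar z$, and for $\eta$ small in terms of $\varepsilon$, it follows from this and (5.4) that
$$z_j\Big(1+\frac\varepsilon2+fz_j\Big)\le z_{j+1}\le2z_j.\tag{5.5}$$
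Thus $k+1\le C\varepsilon^{-1}\log(1/\eta)$. Moreover,
$$\varepsilon z_j\le2(z_{j+1}-z_j),\qquad z_j^{3/2}\le\frac{z_{j+1}-z_j}{f\sqrt{z_j}}\le C\big(\sqrt{z_{j+1}}-\sqrt{z_j}\big).$$
Summing over $j$ gives
$$\sum_{j\le k}\omega_j\le C\sqrt{\bar z}+C\varepsilon^{-1}\eta^{1/4}\log(1/\eta).\tag{5.6}$$

*Control of the direction.* On the range of $\mathcal P$, the function $Y\mapsto F(Y)/\|Y\|^3$ is scale invariant and smooth near the unit sphere. Its gradient at $\bar Y_j$ is $\mathcal PG(\bar Y_j)-3f_j\bar Y_j$. Since $\langle\mathcal PG(\bar Y_j),\bar Y_j\rangle=3f_j$, Cauchy–Schwarz gives
$$\big\langle\mathcal PG(\bar Y_j)-3f_j\bar Y_j,\ \mathcal PG(\bar Y_j)\big\rangle=\|\mathcal PG(\bar Y_j)\|^2-9f_j^2\ge0.$$
Taylor's formula and (5.4) therefore give $f_{j+1}\ge f_j-C\omega_j$. By (5.6), $f_{k+1}\ge f/2$ when $\bar z$ is small and $\eta$ is small in terms of $\varepsilon$.

So (5.3) continues to hold until $z_k$ first exceeds $\bar z$. By (5.5) this happens after finitely many steps, and that value of $k$ has the stated properties. ∎

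## 6 Proof of the Main Theorem

We first prove the general criterion.

*Proof of Theorem 1.3.* Take $k$ from Lemma 5.2, with $\eta\le\varepsilon\bar z^2$. Then $x_k=O(\bar z)$ and $r_k=O(\bar z^2)$. Lemmas 3.1(d) and 5.1(a) give
$$V(\Pi_k)\ge\tfrac14\|\Gamma_k\|^2+\tfrac12F(\Gamma_k)-C\bar z^4.$$

For $y=m_k^\top\Lambda m_k'$, independence gives
$$\mathbf Ey^2=\sum_{a,b}\lambda_a\lambda_b(\Sigma_k)_{ab}^2,\qquad|\mathbf Ey^3|\le\|\mathbf E\,m_k^{\otimes3}\|^2,\qquad\mathbf Ey^4\le(\mathbf E|m_k|^4)^2.$$
The last two quantities are $O(\bar z^4)$. Also $\|\Gamma_k\|\ge\|d\Lambda\Sigma_k\Lambda\|$, because both terms of $\Gamma_k$ in (5.1) are positive semidefinite. By (3.3) and the upper bound in (2.1),
$$B_k\ge\frac14\sum_{a,b}d\lambda_a\lambda_b\,(d\lambda_a\lambda_b-1)(\Sigma_k)_{ab}^2+\frac12F(\Gamma_k)-C\bar z^4.$$

In the sum, critical pairs contribute nonnegative terms. The other pairs contribute $O(\bar z^4)$, by Lemma 5.1(c). By (5.2), $F(\Gamma_k)=F(Y_k)+O(\bar z^4)$. Hence
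$$B_k\ge\tfrac14f\bar z^3-C\bar z^4.$$

Fix $\bar z$ so small that the right side is at least $c_0=f\bar z^3/8$. Apply Proposition 4.1 and let $\eta\to0$. We obtain
$$\liminf_{n\to\infty}\frac1nD_n\big((1+\varepsilon)d_0,W_0\big)\ge c_0\qquad\text{for every }\varepsilon\in(0,\bar z].\tag{6.1}$$
The constant $c_0$ does not depend on $\varepsilon$.

Put $d_1=(1+\varepsilon)d_0$. Suppose that $W$ is admissible and that, entrywise,
$$(1-\varepsilon)d_0W_0\le dW\le(1+\varepsilon)d_0W_0.$$
These inequalities define a neighborhood of $(d_0,W_0)$. Lemma 2.3 applies with $W_1=W_0$, $s=(1-\varepsilon)/(1+\varepsilon)$ and $\delta=O(\varepsilon)$. Also $|J(d,W)-J(d_1,W_0)|=O(\varepsilon)$. For a small fixed $\varepsilon$, (6.1) therefore gives
$$\liminf_{n\to\infty}\frac{D_n(d,W)}n\ge\frac{c_0}2$$
throughout the neighborhood. Lemma 2.4 completes the proof. ∎

*Proof of the Main Theorem.* Fix $d>1$ and let $W_0=W^\lambda$, with $\lambda=d^{-1/2}$ or, when admissible, $\lambda=-d^{-1/2}$. Every mean-zero function is an eigenfunction with eigenvalue $\lambda$.

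Take a full orthonormal basis and all $c_a=1$. Then
$$\sum_a\phi_a(i)\phi_a(j)=\frac{\mathbf 1\{i=j\}}{\pi_i}-1,$$
and the left side of (1.3) equals
$$\sum_i\pi_i^2\Big(\frac1{\pi_i}-1\Big)^3-\Big(1-\sum_i\pi_i^2\Big)=\sum_i\frac1{\pi_i}-3q+2.$$
The right side is $2(q-1)$, so (1.3) is exactly (1.2). By Cauchy–Schwarz, $\sum_i1/\pi_i\ge q^2$, with equality only for uniform $\pi$. Since $q^2-(5q-4)=(q-1)(q-4)$, condition (1.2) holds for all $q\ge5$, and for $q=4$ unless $\pi$ is uniform.

If instead a set of labels has mass $\theta\in(0,1)$, take $\ell=1$ and let $\phi_1$ be its standardized indicator. Then (1.3) reads
$$\frac{(1-2\theta)^2}{\theta(1-\theta)}>2,$$
which is equivalent to $\theta(1-\theta)<1/6$.

In either case Theorem 1.3 applies. Since $W^\lambda$ is continuous in $\lambda$, the conclusion follows. ∎

*Proof of Corollary 1.2.* The Main Theorem gives one direction. For the other, let $q=4$, let $\pi$ be uniform, and let $0<\lambda<d^{-1/2}$. We use two known results.

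- The ferromagnetic four-state Potts broadcast process on a Poisson($d$) tree is not reconstructible when $d\lambda^2\le1$ (OpenAI 2026b).
- Such non-reconstruction implies that, for every estimator on the symmetric block model, the expected fraction of correct labels, maximized over relabellings, tends to $1/q$ (Mossel, Sly and Sohn 2022, Theorem 2.1).

It remains to compare this conclusion with Definition 1.1. The matrix $\Delta=\Delta(\sigma,\hat\sigma)$ has zero column sums, and its row sums tend to zero in probability. For a uniformly random permutation $s$ of the labels, $X=\sum_i\Delta_{i,s(i)}$ is the fraction of correct labels after relabelling, minus $1/4$. Over the choice of $s$ it has mean zero and variance $\|\Delta\|^2/3+o(1)$, and $|X|\le1$. Hence
$$\max_sX\ge\tfrac12\mathbf E_s|X|\ge\tfrac16\|\Delta\|^2-o(1).$$
Weak recovery would therefore contradict the second result. ∎
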